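\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{assum}{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}[rem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{Oracle complexity of approximate solutions for pseudo convex robust
multiobjective optimization in Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many evaluations of the objective are needed to solve
approximately a Lipschitzian robust multiobjective problem that is
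$\vartheta$-type~I pseudo convex for every tolerance $\vartheta$. For every
norm in a fixed dimension $d\ge2$, we show that the deterministic complexity of
finding a weakly robust efficient solution with accuracy $\varepsilon$ has the
exact order $\varepsilon^{-(d-1)}$. Thus pseudo convexity saves exactly one
dimension over exhaustive search. We first obtain the upper bound from function
values alone. We then prove an interpolation theorem for generalized convex
functions, which gives the matching lower bound for all local oracles. The same
exponent holds for locating an approximate weakly robust quasi-efficient
solution within a fixed small distance. Finally, on the unit ball of any
infinite-dimensional Asplund space, no finite number of queries guarantees a
better accuracy than that of the center of the ball.
\end{abstract}

\noindent\textbf{Keywords}\quad Approximate solutions . Generalized convexity .
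Oracle complexity . Limiting subdifferential . Robust multiobjective
optimization

\noindent\textbf{Mathematics Subject Classification (2020)}\quad
49J52 . 52A21 . 90C26 . 90C29 . 90C60

\section{Introduction}

\emph{Generalized convexity} is the usual means of making approximate
Karush--Kuhn--Tucker conditions sufficient in nonconvex multiobjective
optimization. A version suited to approximate solutions was introduced by Chuong
and Kim \cite{CK} and weakened by Fakhar, Mahyarinia and Zafarani \cite{FMZ}.
Saadati and Oveisiha \cite{SO} extended it to robust problems in Asplund spaces
under the name of \emph{$\vartheta$-type I pseudo convexity}, and based
sufficiency and duality theorems on it. In these notions, the difference
$x-\bar x$ of the convex theory is replaced by a vector $w$ with
$\|w\|\le\|x-\bar x\|$. Because of this bound, nearly stationary points are
nearly optimal, with the same constants as for convex functions.

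Convexity also makes approximate solutions cheap to compute. In a fixed
dimension $d$, a convex Lipschitz function can be minimized to accuracy
$\varepsilon$ with $O(\log(1/\varepsilon))$ queries, while a general Lipschitz
function requires the order $\varepsilon^{-d}$. On a ball of a Hilbert space,
$O(\varepsilon^{-2})$ queries suffice in the convex case \cite{NY}. It is
therefore natural to ask \emph{how much of this advantage is kept by pseudo
convexity}. To the best of our knowledge, this question has not been considered.

The closest results point in opposite directions. For functions with Lipschitz
gradient, the related weak Polyak--\L{}ojasiewicz inequality gives
dimension-free rates on bounded sublevel sets \cite{CR}. For general Lipschitz
functions, Kornowski and Shamir \cite{KS} proved that getting near an
approximately stationary point takes exponentially many queries in $d$.
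Deterministic lower bounds for Goldstein stationarity were given in \cite{JLZ},
and exponential ones recently in \cite{DY,Ko}. These lower bounds concern
classes with no generalized convexity requirement. That requirement ties the
subgradients at each point to the values at all other points, so a hard function
cannot be assembled from independent local pieces.

Let $f:X\to Y$ be locally Lipschitzian between nontrivial Asplund spaces, let
$\Omega\subset X$ be closed, and let $K\subset Y$ be a pointed closed convex
cone with a fixed vector $e\in\Int K$. For $i=1,\dots,n$, let $\mathcal V_i$ be
an uncertainty set and let $g_i:X\times\mathcal V_i\to\mathbb R$ be locally
Lipschitzian in the first variable. We work with the \emph{robust} problem
\[
(\mathrm{RP})\qquad \min\nolimits_K\,\{f(x)\mid x\in F\},\qquad
F:=\{x\in\Omega\mid g_i(x,v_i)\le0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,n\}.
\]

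\begin{defn}(See \cite{SO})
Given $\vartheta\in K$, a point $\bar x\in F$ is called
\begin{itemize}
\item[(i)] a \emph{weakly robust $\vartheta$-efficient solution} if
$f(x)-f(\bar x)+\vartheta\notin-\Int K$ for all $x\in F$;
\item[(ii)] a \emph{weakly robust $\vartheta$-quasi-efficient solution} if
$f(x)-f(\bar x)+\|x-\bar x\|\vartheta\notin-\Int K$ for all $x\in F$.
\end{itemize}
\end{defn}

Let $Q(\varepsilon)$ be the number of queries that a deterministic method needs
to find a weakly robust $\varepsilon e$-efficient solution of every normalized
pseudo convex problem (see Definition~\ref{def:Q}). Our main result is that
\begin{equation}\label{eq:main}
\frac1{2d}\Big(\frac1\varepsilon\Big)^{d-1}-1\ \le\ Q(\varepsilon)\ \le\
32d\Big(\frac{36}\varepsilon\Big)^{d-1}+1,\qquad 0<\varepsilon<1,
\end{equation}
for every normed space $X$ of dimension $d\ge2$.

The paper is arranged as follows. Section~\ref{sec:pre} contains the
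assumptions, the oracle model, and auxiliary facts. Section~\ref{sec:up} gives
upper bounds for both kinds of solutions. In Section~\ref{sec:int}, which is the
main part of the work, we construct pseudo convex functions with prescribed
behavior near an arbitrary finite set. Section~\ref{sec:low} derives the lower
bounds in finite and infinite dimensions.

\section{Preliminaries}\label{sec:pre}

We follow the notation of \cite{Mo}. The closed unit ball of $X$ is $B_X$, and
$B_X(x,r):=x+rB_X$. The dual cone of a set $A$ is $A^+$. The symbols
$\widehat\partial$, $\partial$ and $N(\cdot\,;\Omega)$ denote the Fr\'echet
subdifferential, the limiting subdifferential and the limiting normal cone. For
a Lipschitz function $h$ on an Asplund space, $\partial h(\bar x)$ consists of
the weak$^*$ limits of sequences $x_\nu^*\in\widehat\partial h(x_\nu)$ with
$x_\nu\to\bar x$. If $\Omega$ is convex, the cone $-N(\bar x;\Omega)^+$ contains
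$\Omega-\bar x$. We write $\mathcal V_i(\bar x)$ for the set of maximizers of
$g_i(\bar x,\cdot)$ on $\mathcal V_i$. A set is \emph{$s$-separated} if its
distinct points are at distance at least $s$.

\begin{lem}\label{lem:pack}
Let $\dim X=d$ and $0<s\le2r$. An $s$-separated subset of a ball of radius $r$
has at most $(1+2r/s)^d$ points. An $s$-separated subset of a sphere of radius
$r$ has at most $2d(1+2r/s)^{d-1}$ points.
\end{lem}

\begin{proof}
Put $a:=2r/s$. The open balls of radius $s/2$ around the points are disjoint.
Comparing volumes gives the bounds $(a+1)^d$ and
$(a+1)^d-(a-1)^d\le2d(a+1)^{d-1}$.
\end{proof}

We also need an isoperimetric inequality and the
Knaster--Kuratowski--Mazurkiewicz lemma.

\begin{lem}\label{lem:iso}\emph{(See \cite{DF} and \cite[Section 2]{LS})}
Let $C$ be a convex body of diameter $D$ in a finite-dimensional normed space,
and let $S_1,S_2\subset C$ be measurable sets at distance at least $\eta>0$.
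Then
\[
\vol\big(C\setminus(S_1\cup S_2)\big)\ge\frac{2\eta}{D}\min\{\vol S_1,\vol S_2\}.
\]
\end{lem}

\begin{lem}\label{lem:kkm}\emph{(See \cite{KKM})}
Let the simplex $\{\zeta\in\mathbb R^m_+\mid\sum_j\zeta_j=1\}$ be the union of
closed sets $D_1,\dots,D_m$ such that $\zeta_j>0$ for all $\zeta\in D_j$. Then
$\bigcap_jD_j\ne\emptyset$.
\end{lem}

\begin{defn}\label{def:pc}(See \cite{SO})
Let $\vartheta\in K$. The pair $(f,g)$ is \emph{$\vartheta$-type I pseudo
convex} on $\Omega$ at $\bar x\in\Omega$ if, for all $x\in\Omega$, $y^*\in K^+$
and $x^*\in\partial\langle y^*,f\rangle(\bar x)$, there is
$w\in-N(\bar x;\Omega)^+$ with $\|w\|\le\|x-\bar x\|$ such that
\begin{align*}
\langle y^*,f(x)-f(\bar x)\rangle<-\|x-\bar x\|\langle y^*,\vartheta\rangle
&\ \Longrightarrow\ \langle x^*,w\rangle<-\|x-\bar x\|\langle y^*,\vartheta\rangle,\\
g_i(x,v_i)\le g_i(\bar x,v_i)&\ \Longrightarrow\ \langle v_i^*,w\rangle\le0
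\end{align*}
for all $i$, all $v_i\in\mathcal V_i(\bar x)$ and all
$v_i^*\in\partial_xg_i(\bar x,v_i)$.
\end{defn}

Here one vector $w$ serves all the subgradients of the constraints, which is how
the notion is used in the sufficiency proof of \cite{SO}. This point does not
affect our lower bounds, where $g$ is constant.

\begin{assum}
We call (RP) \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\Omega\subset B_X$ and $F\ne\emptyset$.
\item[(A2)] $f(x)-f(z)+\|x-z\|e\in K$ for all $x,z\in X$.
\item[(A3)] For each $x\in F$ one has $N(x;F)\subset N(x;\Omega)+M(x)$, where
$M(x)$ is the smallest weak$^*$ closed convex cone containing $0$ and all the
sets $\partial_xg_i(x,v_i)$ with $g_i(x,v_i)=0$.
\item[(A4)] For every $\vartheta\in K$, the pair $(f,g)$ is $\vartheta$-type I
pseudo convex on $\Omega$ at every point of $\Omega$.
\end{itemize}
\end{assum}

Assumptions (A1) and (A2) normalize the radius and the Lipschitz constant. For
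radius $R$ and constant $\ell$, replace $\varepsilon$ by $\varepsilon/(\ell R)$
in \eqref{eq:main}. Assumption (A3) is a weak form of the limiting constraint
qualification; see, e.g., \cite[Definition 3.3]{HTT}.

\begin{exa}
Convex problems satisfy (A4) with $w=x-\bar x$. For a nonconvex example, take
$\Omega=B_X$, $g\equiv-1$ and $f=he$, where $h=\dist(\cdot,Z)$ and
$Z\subset B_X$ is finite and nonempty. If $\bar x\notin Z$, then every
$x^*\in\partial h(\bar x)$ is a subgradient of $\|\cdot-z\|$ at $\bar x$ for
some $z\in Z$. The vector $w:=\|x-\bar x\|(z-\bar x)/\|z-\bar x\|$ gives
$\langle x^*,w\rangle=-\|x-\bar x\|\le h(x)-h(\bar x)$. If $\bar x\in Z$, take
$w=0$. So this problem is admissible.
\end{exa}

\begin{defn}\label{def:Q}
A \emph{deterministic method with $q$ queries} knows $X,Y,K,e,\Omega$ and $g$.
It chooses $q$ points of $\Omega$ in succession and then an output
$\hat x\in\Omega$, each as a function of the earlier answers. The answer at a
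point is the germ of $f$ at that point.
\begin{itemize}
\item[(i)] $Q(\varepsilon)$ is the least $q$ for which some method outputs a
weakly robust $\varepsilon e$-efficient solution of every admissible problem.
\item[(ii)] $Q(\sigma,\delta)$ is the least $q$ for which some method outputs,
for every admissible problem, a point within distance $\delta$ of a weakly
robust $\sigma e$-quasi-efficient solution.
\end{itemize}
If there is no such $q$, the value is $\infty$.
\end{defn}

The germ determines the value of $f$ and all its subdifferentials and
coderivatives at the point. Hence lower bounds in this model hold for every
local oracle.

\section{Robust upper complexity bounds}\label{sec:up}

In this section (RP) is admissible and $2\le d:=\dim X<\infty$, so $F$ is
compact. Fix $y^*\in K^+$ with $\langle y^*,e\rangle=1$, and put
$h:=\langle y^*,f\rangle$ and $h_*:=\min_Fh$. By (A2), $h$ is $1$-Lipschitz.
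Since $y^*$ is positive on $\Int K$, a point $\bar x\in F$ is weakly robust
$\varepsilon e$-efficient if $h(\bar x)\le h_*+\varepsilon$. It is weakly robust
$\sigma e$-quasi-efficient if it minimizes $h+\sigma\|\cdot-\bar x\|$ on $F$.

Pseudo convexity enters only through the following scalar form of the
sufficiency argument of \cite{FMZ,SO}.

\begin{lem}\label{lem:glob}
Let $t\ge0$ and $\bar x\in F$. If
$0\in\partial h(\bar x)+tB_{X^*}+N(\bar x;F)$, then $\bar x$ minimizes
$h+t\|\cdot-\bar x\|$ on $F$. This applies, in particular, when $\bar x$ is a
local minimizer of that function on $F$.
\end{lem}

\begin{proof}
Write $0=x^*+tb^*+z^*$ with terms in the three sets. Suppose that
$h(x)<h(\bar x)-t\|x-\bar x\|$ for some $x\in F$, and take $w$ from
Definition~\ref{def:pc} with $\vartheta=te$. Then
$\langle x^*+tb^*,w\rangle<0$. If $g_i(\bar x,v_i)=0$, then
$v_i\in\mathcal V_i(\bar x)$ and $g_i(x,v_i)\le g_i(\bar x,v_i)$. Hence (A3)
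gives $\langle z^*,w\rangle\le0$, a contradiction. The last assertion follows
from Fermat's rule and the sum rule
\cite[Proposition 1.114 and Theorem 3.36]{Mo}.
\end{proof}

The first theorem shows that it suffices to search on spheres.

\begin{thm}\label{thm:up1}
For $0<\varepsilon<1$, one has $Q(\varepsilon)\le32d(36/\varepsilon)^{d-1}+1$.
The bound is achieved by a method that uses only values of $f$ at points of $F$.
\end{thm}

\begin{proof}
Let $x\in F$ with $\Delta:=h(x)-h_*>0$, let $D$ be the distance from $x$ to the
set of minimizers of $h$ on $F$, and let $D/2\le r\le D$. We claim that
\begin{equation}\label{eq:sphere}
h(y)-h_*\le\tfrac34\Delta\quad\text{for some }y\in F\text{ with }\|y-x\|=r.
\end{equation}
Put $t:=\Delta/(2r+D)$, and let $z$ minimize $h+t\|\cdot-x\|$ on
$F\cap B_X(x,r)$. If $\|z-x\|=r$, then $h(z)-h_*\le\Delta-tr=t(r+D)$. Otherwise
$z$ is a local minimizer of $h+t\|\cdot-z\|$ on $F$, and Lemma~\ref{lem:glob}
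again gives $h(z)-h_*\le t(r+D)$. Moreover, $t(r+D)\le\frac34\Delta$. Now let
$y$ minimize $h$ on $F\cap B_X(x,r)$, so that $h(y)\le h(z)$. If $\|y-x\|<r$,
then $y$ minimizes $h$ on $F$ by Lemma~\ref{lem:glob}, which contradicts
$r\le D$. This proves \eqref{eq:sphere}.

Put $\Delta_k:=2(7/8)^k$ and query any $x_0\in F$. Suppose that
$h(x_k)-h_*\le\Delta_k$ and $\Delta_k>\varepsilon$. For each radius
$r=2^{j-1}\Delta_k\le2$ with $j=0,1,\dots$, query a maximal
$(\Delta_k/8)$-separated subset of $\{y\in F\mid\|y-x_k\|=r\}$. Let $x_{k+1}$ be
a point with the least value of $h$ found so far. If
$h(x_k)-h_*>\Delta_{k+1}$, then the distance $D$ associated with $x_k$ satisfies
$\Delta_k/2<D\le2$. So one of the radii lies in $[D/2,D]$, and \eqref{eq:sphere}
gives
\[
h(x_{k+1})-h_*\le\tfrac34\Delta_k+\tfrac18\Delta_k=\Delta_{k+1}.
\]
In the other case this inequality is obvious. We stop as soon as
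$\Delta_k\le\varepsilon$.

By Lemma~\ref{lem:pack}, a sphere of radius $r$ costs at most
$2d(18r/\Delta_k)^{d-1}$ queries. Hence step $k$ costs at most
$4d(36/\Delta_k)^{d-1}$. Summing over all $k$ with $\Delta_k>\varepsilon$ gives
the bound.
\end{proof}

The next theorem treats quasi-efficient solutions.

\begin{thm}\label{thm:up2}
For $0<\sigma<1$ and $\delta>0$, one has
$Q(\sigma,\delta)\le3d(1+6/\delta)^d(5/\sigma)^{d-1}$.
\end{thm}

\begin{proof}
Query a maximal $(\delta/3)$-separated subset $A$ of $F$. For each $c\in A$,
query a maximal $(\sigma\delta/3)$-separated subset of
$\{y\in F\mid\|y-c\|=2\delta/3\}$. Lemma~\ref{lem:pack} gives the stated count.
Let $\hat x$ be a queried point with the least value of $h$, and take $c\in A$
with $\|\hat x-c\|<\delta/3$. If $y\in F$ and $\|y-c\|=2\delta/3$, then
$h(y)>h(\hat x)-\sigma\delta/3$ and $\|y-\hat x\|>\delta/3$. Therefore a
minimizer $z$ of $h+\sigma\|\cdot-\hat x\|$ on $F\cap B_X(c,2\delta/3)$
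satisfies $\|z-c\|<2\delta/3$. It is thus a local minimizer of
$h+\sigma\|\cdot-z\|$ on $F$, and $\|z-\hat x\|<\delta$. It remains to apply
Lemma~\ref{lem:glob}.
\end{proof}

\begin{rem}
Trapping a local solution by querying a separating set is a known idea. See
\cite{LTT} for graphs and \cite{BM,HZ} for smooth functions.
\end{rem}

\begin{rem}
Theorem~\ref{thm:up1} fails if (A4) is assumed only for a single tolerance
$\vartheta=\sigma e$ with $0<\sigma\le1$. Indeed, $f=he$ satisfies
Definition~\ref{def:pc} with $w=0$ for every $\sigma$-Lipschitz function $h$,
and these functions require the order $\varepsilon^{-d}$.
\end{rem}

\section{Pseudo convex interpolation}\label{sec:int}

In this section $X$ is an Asplund space with $\dim X\ge2$, $\Omega=B_X$ and
$g\equiv-1$, so that (A1) and (A3) hold. Given a finite set, we seek an
admissible objective that vanishes on this set and has a low minimum. It will
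decrease along one polygonal path from each point of the set.

\begin{defn}\label{def:sys}
A \emph{descent system of depth $T>0$} is a finite family of continuous
piecewise affine paths $\gamma_j:[0,T]\to B_X$, with distinct starting points
$p_j:=\gamma_j(0)$, such that:
\begin{itemize}
\item[(D1)] $\|\gamma_j(t)\|<1$ for $t>0$;
\item[(D2)] if $t$ lies in a nondegenerate closed interval on which $\gamma_j$
has constant velocity $u$, then $\|u\|\ge1$ and
\begin{equation}\label{eq:D2}
\|\gamma_k(t')-\gamma_j(t)\|\ge\|u\|(t'-t)\quad\text{for all $k$ and all }t'\in[t,T].
\end{equation}
\end{itemize}
The \emph{associated function} is the McShane-type envelope
\begin{equation}\label{eq:h}
h(x):=\min\{\|x-\gamma_j(t)\|-t\mid\text{all } j,\ 0\le t\le T\},\qquad x\in X.
\end{equation}
\end{defn}

Clearly $h$ is $1$-Lipschitz and $\min_{B_X}h=-T$.

\begin{lem}\label{lem:sys}
Let $h$ be associated with a descent system whose speeds are at most $V$, and
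let $f:=he$.
\begin{itemize}
\item[\emph{(i)}] For all $\bar x,x\in B_X$ and $x^*\in\partial h(\bar x)$,
there is $w\in-N(\bar x;B_X)^+$ with
\begin{equation}\label{eq:gc}
\|w\|\le\|x-\bar x\|\quad\text{and}\quad\langle x^*,w\rangle\le h(x)-h(\bar x).
\end{equation}
Consequently, \emph{(RP)} is admissible.
\item[\emph{(ii)}] If $0\le\sigma<1/V$, then every weakly robust
$\sigma e$-quasi-efficient solution is one of the endpoints $\gamma_j(T)$.
\item[\emph{(iii)}] If $\gamma_j$ has initial velocity $a$ with $\|a\|>1$, then
$h$ coincides near $p=p_j$ with the convex function
\[
H_{p,a}(x):=\min_{t\ge0}\big(\|x-p-ta\|-t\big),
\]
which vanishes at $p$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We may assume $h(x)<h(\bar x)$, since otherwise $w=0$ works. Take
$x_\nu\to\bar x$ and $x_\nu^*\in\widehat\partial h(x_\nu)\subset B_{X^*}$ with
$x_\nu^*\to x^*$ weakly$^*$. Passing to a subsequence, we may assume that the
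minimum in \eqref{eq:h} for $x_\nu$ is attained at $(j,t_\nu)$, with $j$ fixed
and $t_\nu\to\bar t$. Put $z_\nu:=\gamma_j(t_\nu)$ and $z:=\gamma_j(\bar t)$.
Then $h(\bar x)=\|\bar x-z\|-\bar t$.

\textbf{Case 1:} $z\ne\bar x$. For $s\in[0,1]$ we have
$h(x_\nu+s(z_\nu-x_\nu))\le h(x_\nu)-s\|z_\nu-x_\nu\|$. Hence
$\langle x^*_\nu,z_\nu-x_\nu\rangle\le-\|z_\nu-x_\nu\|$, and in the limit
$\langle x^*,z-\bar x\rangle\le-\|z-\bar x\|$. Since $h$ is $1$-Lipschitz, the
vector $w:=\|x-\bar x\|(z-\bar x)/\|z-\bar x\|$ has the required properties.

\textbf{Case 2:} $z=\bar x$. Then $-\bar t=h(\bar x)>h(x)\ge-T$. So we may
assume that all $t_\nu$ lie in one interval $[t_-,t_+)$ on which $\gamma_j$ has
constant velocity $u$. Using the pair $(j,t_\nu+s)$ in \eqref{eq:h}, we get
$h(x_\nu+su)\le h(x_\nu)-s$ for small $s>0$. Hence $\langle x^*,u\rangle\le-1$.
Inequality \eqref{eq:D2} holds at $t=\bar t$, and it is trivial for
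$t'<\bar t$. So, for all $k$ and $t'$,
\[
\|x-\gamma_k(t')\|-t'\ge\frac{\|\gamma_k(t')-\bar x\|-\|x-\bar x\|}{\|u\|}-t'
\ge-\bar t-\frac{\|x-\bar x\|}{\|u\|}.
\]
Thus $h(x)-h(\bar x)\ge-\|x-\bar x\|/\|u\|$, and $w:=\|x-\bar x\|u/\|u\|$
satisfies \eqref{eq:gc}. If $\bar t>0$, then $\bar x$ is an interior point of
$B_X$. If $\bar t=0$, then $u$ is the initial velocity of $\gamma_j$. In both
cases $w\in-N(\bar x;B_X)^+$.

For $y^*\in K^+$ we have $\langle y^*,f\rangle=ch$ with
$c=\langle y^*,e\rangle\ge0$. Multiplying the second inequality in \eqref{eq:gc}
by $c$ gives (A4), and (A2) is clear.

(ii) Let $\bar x\in B_X$ not be an endpoint, and let
$h(\bar x)=\|\bar x-z\|-t$ with $z=\gamma_j(t)$. If $z\ne\bar x$, then
$h(z)\le h(\bar x)-\|z-\bar x\|$. If $z=\bar x$, then $t<T$, and for small
$s>0$ the point $z':=\gamma_j(t+s)\neq\bar x$ satisfies
$h(z')\le h(\bar x)-s\le h(\bar x)-\|z'-\bar x\|/V$. Since $\sigma<1/V\le1$, the
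point $\bar x$ is not weakly robust $\sigma e$-quasi-efficient.

(iii) By \eqref{eq:D2}, $\|p_j-\gamma_k(t)\|-t\ge(\|a\|-1)t$. So this quantity
is positive unless $(k,t)=(j,0)$. By compactness, for $x$ near $p_j$ the minimum
in \eqref{eq:h} is attained with $k=j$ and $t$ near $0$. The minimum defining
$H_{p,a}(x)$ is also attained with $t$ near $0$, and the assertion follows.
\end{proof}

We now construct descent systems. Let $E$ be a normed space of finite dimension
$d\ge2$, let $p_1,\dots,p_m\in E$ be distinct, and let $C:=rB_E$ with $r>0$. For
$\rho\in\mathbb R^m_+$ put
\[
U(\rho):=\{x\in E\mid\|x-p_k\|<\rho_k\text{ for some }k\}.
\]
One may think of a ball growing from each $p_k$ with speed $\rho_k$. We look for
paths that stay on the boundary of the union of these balls and always move
radially with one of them.

\begin{defn}
An \emph{escape path from $p_j$} is a continuous map $\gamma:[0,1]\to E$, with
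$\gamma(0)=p_j$ and $\gamma(1)\in C$, such that:
\begin{itemize}
\item[(E1)] $\|\gamma(t)-p_k\|\ge t\rho_k$ for all $t$ and $k$;
\item[(E2)] the domain is the union of at most $m$ consecutive closed intervals,
possibly degenerate, on each of which $\gamma(t)=p_k+tu$ for some \emph{index}
$k$ and some \emph{velocity} $u$ with $\|u\|=\rho_k$.
\end{itemize}
We denote by $J(\rho)$ the set of all $j$ for which there is an escape path from
$p_j$.
\end{defn}

An escape path is described by boundedly many indices, times and velocities,
subject to closed conditions. Passing to convergent subsequences, we see that
\begin{equation}\label{eq:closed}
\text{the relation }j\in J(\rho)\text{ is preserved under limits of $\rho$ and of the norm of }E.
\end{equation}

The exponent $d-1$ comes from the next lemma. It says that the spheres whose
centers admit escape paths have at least as much area as the whole boundary of
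$U(\rho)$ in $C$.

\begin{lem}\label{lem:flux}
For every $\rho\in\mathbb R^m_+$,
\begin{equation}\label{eq:flux}
d\,\vol(B_E)\sum_{j\in J(\rho)}\rho_j^{\,d-1}\ \ge\
\frac1r\min\big\{\vol(C\cap U(\rho)),\ \vol(C\setminus U(\rho))\big\}.
\end{equation}
\end{lem}

\begin{proof}
The volumes in \eqref{eq:flux} depend continuously on $\rho$ and on the norm. By
\eqref{eq:closed}, it suffices to treat norms of class $C^1$ away from the
origin and, for each such norm, almost all $\rho$. After relabeling we may thus
assume $0<\rho_1<\dots<\rho_m$. Write $U:=U(\rho)$, $J:=J(\rho)$ and
$\Sigma_j:=\{u\mid\|u\|=\rho_j\}$. For a Borel set $A\subset\Sigma_j$ put
\[
\mu(A):=\frac d{\rho_j}\vol\{su\mid u\in A,\ 0\le s\le1\}.
\]
In particular, $\mu(\Sigma_j)=d\vol(B_E)\rho_j^{d-1}$.

\textbf{Step 1: changing to a faster ball does not increase area.}
Let $j<k$, $z:=p_j-p_k$ and $u\in\Sigma_j$. The function
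$t\mapsto\|p_j+tu-p_k\|-t\rho_k$ is positive at $0$ and decreases at rate at
least $\rho_k-\rho_j$. Let $t_{jk}(u)>0$ be its unique zero, which is continuous
in $u$, and put
\[
R_{jk}(u):=u+z/t_{jk}(u)\in\Sigma_k.
\]
Let $D_z(u)$ be the derivative of the norm at $u$ in the direction $z$. We claim
that
\begin{equation}\label{eq:area}
\mu(R_{jk}(A))\le\mu(A)\quad\text{for every Borel set }
A\subset\{u\in\Sigma_j\mid D_z(u)>0\}.
\end{equation}
Choose linear coordinates in which $z$ is the last basis vector and $\vol$ is
Lebesgue measure. Let $\Pi$ delete the last coordinate. The part of any sphere
$\Sigma_l$ on which $D_z>0$ is a $C^1$ graph, parametrized by
$y\mapsto u_l(y)$ with $\Pi u_l(y)=y$. The formula for the volume of a cone,
together with Euler's identity for the norm, gives
\[
\mu(A')=\int_{\Pi A'}\frac{dy}{D_z(u_l(y))}
\]
for Borel subsets $A'$ of this graph. Now $\Pi R_{jk}(u)=\Pi u$. Also
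$D_z(R_{jk}(u))\ge D_z(u)$, because the norm is convex on the line
$u+\mathbb Rz$. This proves \eqref{eq:area}.

\textbf{Step 2: ties are negligible.}
Call $u\in\Sigma_j$ a \emph{tie} if $t_{jk}(u)=\tau$ for some $k>j$, where
$\tau=1$ or $\tau=t_{jl}(u)$ for some $l>j$ with $l\ne k$. Fix the direction
$u/\rho_j$ and all the radii except $\rho_k$. Then $\tau$ is fixed, and the
equality forces the single value $\rho_k=\|p_j+\tau u-p_k\|/\tau$. By Fubini's
theorem, for almost all $\rho$ the ties form a $\mu$-null subset of each
$\Sigma_j$. We assume this from now on.

\textbf{Step 3: tracing paths backward.}
A \emph{tail} is a continuous path on an interval $[s,1]$, $0\le s\le1$, that
ends in $C$ and satisfies (E1) and (E2) with strictly increasing indices. Let
$G_j\subset\Sigma_j$ be the set of first velocities of the tails with first
index $j$. It is compact, by the argument that gave \eqref{eq:closed}. For $k>j$
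put
\begin{align*}
Z_j&:=\{u\in\Sigma_j\mid p_j+u\in C\setminus U\},\\
A_{jk}&:=\{u\in G_j\mid t_{jk}(u)\le1,\ \ t_{jk}(u)\le t_{jl}(u)\ \forall l>j,\ \
D_{p_j-p_k}(u)>0\}.
\end{align*}
Tails on $[1,1]$ show that $Z_j\subset G_j$. Moreover $t_{jk}\ge1$ on $Z_j$.
Hence, for fixed $j$, these sets overlap only in ties, and
\begin{equation}\label{eq:out}
\mu(Z_j)+\sum_{k>j}\mu(A_{jk})\le\mu(G_j).
\end{equation}

Next we show that
\begin{equation}\label{eq:in}
G_k\subset\bigcup_{j<k}R_{jk}(A_{jk})\quad\text{whenever }k\notin J.
\end{equation}
Take a tail whose first piece is $p_k+tu'$, and prolong this piece backward in
time as long as (E1) holds. Let $s$ be the resulting initial time. Since
$k\notin J$, we have $s>0$. So there is $j$ such that
$\varphi(t):=\|p_k+tu'-p_j\|-t\rho_j$ vanishes at $s$ and is negative at some
$t_0\in(0,s)$. For $j\ge k$ the function $\varphi$ is nonincreasing, and
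therefore $j<k$.

Put $z:=p_j-p_k$ and $u:=u'-z/s$. Then $u\in\Sigma_j$ and $p_j+su=p_k+su'$, so
$t_{jk}(u)=s$ and $R_{jk}(u)=u'$. Prefixing the degenerate piece $[s,s]$ with
index $j$ and velocity $u$ shows that $u\in G_j$. Condition (E1) at time $s$
gives $s\le t_{jl}(u)$ for all $l>j$. Finally, $\varphi(t_0)<0$ means that
$\|u-(1/t_0-1/s)z\|<\|u\|$, and so $D_z(u)>0$ by convexity. Thus $u\in A_{jk}$,
which proves \eqref{eq:in}.

Combining \eqref{eq:area}--\eqref{eq:in}, we obtain
\[
\sum_{k\notin J}\mu(G_k)\le\sum_{j<k}\mu(A_{jk})\le\sum_j\mu(G_j)-\sum_j\mu(Z_j).
\]
Consequently,
\begin{equation}\label{eq:Z}
\sum_j\mu(Z_j)\le\sum_{j\in J}\mu(G_j)\le d\vol(B_E)\sum_{j\in J}\rho_j^{\,d-1}.
\end{equation}

\textbf{Step 4: the area at time $1$.}
Let $U_\eta$ be obtained from $U$ by increasing every radius by $\eta>0$. The
sets $Z_j^\eta:=\{u\in\Sigma_j\mid\dist(p_j+u,C\setminus U)\le\eta\}$ decrease
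to $Z_j$ as $\eta\downarrow0$. Each point of $(C\cap U_\eta)\setminus U$ has the
form $p_j+su$ with $u\in Z_j^\eta$ and $1\le s<1+\eta/\rho_j$. Hence
Lemma~\ref{lem:iso} gives
\[
\frac\eta r\min\{\vol(C\cap U),\vol(C\setminus U_\eta)\}
\le\sum_j\mu(Z_j^\eta)\,\frac{\rho_j}d\Big(\big(1+\eta/\rho_j\big)^d-1\Big).
\]
Divide by $\eta$, let $\eta\downarrow0$, and use \eqref{eq:Z}.
\end{proof}

The radii can now be balanced so that all the points have escape paths at once.

\begin{lem}\label{lem:bal}
Let $\omega_1,\dots,\omega_m>0$ have sum $1$. There is $\rho$ such that
$J(\rho)=\{1,\dots,m\}$ and $\rho_j^{d-1}\ge\omega_jr^{d-1}/(2d)$ for all $j$.
\end{lem}

\begin{proof}
For $\zeta$ in the simplex and $s\geq0$, the quantity $\vol(C\cap U(s\zeta))$ is
jointly continuous. As a function of $s$, it is nondecreasing from $0$ to
$\vol C$. By Lemma~\ref{lem:iso}, it is strictly increasing while it lies
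strictly between these values. So it equals $\frac12\vol C$ at a unique
$s(\zeta)$, and $s(\cdot)$ is continuous. Put $\rho(\zeta):=s(\zeta)\zeta$ and
\[
D_j:=\{\zeta\mid j\in J(\rho(\zeta)),\ \rho_j(\zeta)^{d-1}\ge\omega_jr^{d-1}/(2d)\}.
\]
The set $D_j$ is closed by \eqref{eq:closed}, and $\zeta_j>0$ on it.
Lemma~\ref{lem:flux} gives
$\sum_{j\in J(\rho(\zeta))}\rho_j(\zeta)^{d-1}\ge r^{d-1}/(2d)$, so the sets
$D_j$ cover the simplex. Lemma~\ref{lem:kkm} completes the proof.
\end{proof}

\begin{rem}
Balls growing with different speeds generate the multiplicatively weighted
Voronoi diagram \cite{AE}. For equal Euclidean balls, the monotonicity of the
normalized boundary area goes back to Kneser; see \cite{St}. Choosing weights so
that each site receives a prescribed share is familiar from Minkowski-type
theorems \cite{AHA}. The additional point in Lemma~\ref{lem:flux} is that only
the centers with escape paths are counted.
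\end{rem}

The initial velocities of the escape paths depend on all the points $p_j$,
whereas an oracle must answer at $p_j$ before the later queries are known. The
next lemma removes this difficulty by inserting a small polygonal spiral at each
starting point. For $p\in B_X$, consider the nonempty open convex cone
\[
I_p:=\{c\in X\mid\|p+sc\|<1\text{ for some }s>0\}.
\]
Call a nonzero vector \emph{smooth} if the norm is G\^ateaux differentiable at
it. Smooth vectors are dense, since $X$ is Asplund.

\begin{lem}\label{lem:turn}
Let a descent system have initial velocities $u_j$ and speeds at most $V$. Let
$a_j\in I_{p_j}$ be smooth vectors with $1<\|a_j\|<\|u_j\|$. Then there is a
descent system of greater depth, with the same starting points and endpoints,
with speeds at most $V$, and with initial velocities $a_j$.
\end{lem}

\begin{proof}
In Steps 1 and 2 we fix $j$, omit it from the notation, and work in a plane
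through the origin containing $a$ and $u$. Note that $u\in I_p$ by (D1). For
$b\ne0$, write $b\prec b'$ if $\langle b^*,b'\rangle>\|b\|$ for every norming
functional $b^*$ of $b$ on this plane. This is an open condition on $(b,b')$,
since limits of norming functionals are norming. It implies that $\|b'\|>\|b\|$
and that the norm is at least $\|b\|$ on the segment $[b,b']$.

\textbf{Step 1: a chain of directions.}
We find vectors of $I_p$ such that
\begin{equation}\label{eq:chain}
a=c_0\prec c_1\prec\dots\prec c_L=\theta u\prec u,\qquad0<\theta<1.
\end{equation}
If $u$ is a positive multiple of $a$, take $L=0$. Otherwise identify the plane
and its dual with $\mathbb R^2$, oriented so that the angle from $a$ to $u$ lies
in $(0,\pi]$. Let $\perp$ denote rotation by $\pi/2$, let $|\cdot|$ be the
Euclidean norm, and let $\beta>0$ be small. Suppose that $c_k$ has a unique
norming functional $c_k^*$ on the plane. Choose $c_{k+1}$, again with a unique
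norming functional, such that
\[
|c_{k+1}-c_k-\beta(c_k^*)^\perp|\le\beta^2\quad\text{and}\quad
\langle c_k^*,c_{k+1}\rangle>\|c_k\|.
\]
This is possible by density, because
$\langle c_k^*,c_k+\beta(c_k^*)^\perp\rangle=\|c_k\|$. As long as
$\|c_k\|\le\|u\|$, we have, uniformly in $k$,
\begin{gather*}
\det(c_k,c_{k+1})=\beta\|c_k\|+O(\beta^2),\\
0<\|c_{k+1}\|-\|c_k\|\le\langle c_{k+1}^*,c_{k+1}-c_k\rangle
=\beta\langle c_{k+1}^*-c_k^*,(c_k^*)^\perp\rangle+O(\beta^2).
\end{gather*}
By the first relation, each step increases the polar angle by an amount between
two fixed positive multiples of $\beta$. Stop when the ray of $u$ is reached or
passed, or when the norm exceeds $\|u\|$. This happens after $O(1/\beta)$ steps
and less than a full turn. Meanwhile the functionals $c_k^*$ move monotonically
along the dual unit circle, so $\sum_k|c^*_{k+1}-c^*_k|$ is at most the length
of that convex curve. By the second relation, the total increase of the norm is
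$O(\beta)$.

For small $\beta$, the process therefore stops at the ray of $u$, with all norms
less than $\|u\|$. Replace the last vector by the point where the last segment
meets this ray. The relation $\prec$ is preserved, and \eqref{eq:chain} holds.
If the angle from $a$ to $u$ is less than $\pi$, the vectors $c_k$ are nonzero
nonnegative combinations of $a$ and $u$, so they lie in $I_p$. If the angle is
$\pi$, then $0\in I_p$ and $I_p=X$.

\textbf{Step 2: a model path.}
For small $\eta>0$ put $t_k:=\eta^{L-k}$, $k=0,\dots,L$. Define
$\psi:[0,\infty)\to X$ by $\psi(0)=0$, $\psi(t_k)=t_kc_k$, affine interpolation
between these times, and $\psi(t)=(t-1+\theta)u$ for $t\ge1$. Its successive
velocities are
\[
b_0=a,\qquad b_k=\frac{c_k-\eta c_{k-1}}{1-\eta}\quad(1\le k\le L),\qquad b_{L+1}=u.
\]
Fix $\eta$ so small that $b_k\prec b_{k+1}$ and
$\|b_{k+1}\|-\|b_k\|\ge2\eta\|u\|$ for all $k$. We claim that
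\begin{equation}\label{eq:model}
\|\psi(t')-\psi(t)\|\ge\|b_k\|(t'-t)\quad\text{if $t$ lies in the piece with velocity $b_k$ and }t'>t.
\end{equation}
Let $t'$ lie in the piece with velocity $b_l$. The case $l=k$ is clear. If
$l=k+1$, the mean velocity on $[t,t']$ belongs to $[b_k,b_{k+1}]$. If
$l\ge k+2$, the fraction of $[t,t']$ that precedes $t_{l-2}$ is at most
$t_{l-2}/t'\le\eta$. The mean velocity is then within $2\eta\|u\|$ of
$[b_{l-1},b_l]$, so its norm is at least $\|b_{l-1}\|-2\eta\|u\|\ge\|b_k\|$.
This proves \eqref{eq:model}.

\textbf{Step 3: gluing.}
Fix $\tau>0$ such that every $\gamma_j$ is affine on $[0,\tau]$ and
$\|p_j-p_k\|\ge3V\tau$ for $j\ne k$. For small $s>0$ put
$\alpha_j:=s/(1-\theta_j)<\tau$ and
\[
\tilde\gamma_j(t):=\begin{cases}
p_j+\alpha_j\psi_j(t/\alpha_j),&0\le t\le\tau,\\
\gamma_j(t-s),&\alpha_j\le t\le T+s.\end{cases}
\]
The two formulas agree on $[\alpha_j,\tau]$. The starting points, endpoints,
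speeds and initial velocities are as required. Since the vectors in
\eqref{eq:chain} lie in $I_{p_j}$, condition (D1) holds for small $s$.

It remains to verify \eqref{eq:D2}. Let $t'\le\tau$. For $k=j$ use
\eqref{eq:model}, and for $k\ne j$ note that the left-hand side is at least
$V\tau$. Now let $t'>\tau$. For the pieces of $\tilde\gamma_j$ in
$[\alpha_j,T+s]$, the inequality is inherited from the given system. A piece in
$[0,\alpha_j]$ has a velocity $b$ that does not depend on $s$, with
$\|b\|<\|u_j\|$. For $t$ in this piece,
\[
\|\tilde\gamma_k(t')-\tilde\gamma_j(t)\|\ge\|\gamma_k(t'-s)-p_j\|-\alpha_j\|u_j\|
\ge\|u_j\|(t'-s-\alpha_j)\ge\|b\|t',
\]
provided that $\|u_j\|(s+\alpha_j)\le(\|u_j\|-\|b\|)\tau$. These finitely many
conditions hold for small $s$.
\end{proof}

We conclude this section with the interpolation theorem.

\begin{thm}\label{thm:int}
Let $p_1,\dots,p_m\in B_X$ be distinct points of a subspace $E$ of finite
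dimension $d\ge2$. Let $a_j\in I_{p_j}$ be smooth vectors of norm $\lambda>1$,
let $0<r<1$, and let $\omega_1,\dots,\omega_m>0$ have sum $1$. Suppose that
$T>0$ satisfies
\[
\lambda T<r_j:=r\Big(\frac{\omega_j}{2d}\Big)^{1/(d-1)},\qquad j=1,\dots,m.
\]
Then there is $h:X\to\mathbb R$ such that \emph{(RP)} with $f=he$ is admissible
and:
\begin{itemize}
\item[\emph{(i)}] $h=H_{p_j,a_j}$ near $p_j$, and in particular $h(p_j)=0$, for
every $j$;
\item[\emph{(ii)}] $\min_{B_X}h<-T$;
\item[\emph{(iii)}] if $0\le\sigma<T/2$, then every weakly robust
$\sigma e$-quasi-efficient solution is at distance at least $r_j$ from $p_j$,
for every $j$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma~\ref{lem:bal} provides radii $\rho_j\ge r_j$ and an escape path $\gamma_j$
from every $p_j$. By (E1), each endpoint is at distance at least $\rho_j$ from
$p_j$. In particular, $\rho_j\le2$. On a piece with index $l$ and right end
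$t_+>0$ we have
\[
\gamma_j(t)=(1-t/t_+)p_l+(t/t_+)\gamma_j(t_+).
\]
Since $\|\gamma_j(1)\|\le r<1$, backward induction gives $\|\gamma_j(t)\|<1$ for
all $t>0$. For $t$ in the same piece and $t'\ge t$, condition (E1) gives
\[
\|\gamma_k(t')-\gamma_j(t)\|\ge\|\gamma_k(t')-p_l\|-t\rho_l\ge\rho_l(t'-t).
\]
Thus the paths $t\mapsto\gamma_j(t/T)$ form a descent system of depth $T$, with
speeds $\rho_l/T\in(\lambda,2/T]$. Apply Lemma~\ref{lem:turn}, and then
Lemma~\ref{lem:sys} with $V=2/T$.
\end{proof}

\section{Robust lower complexity bounds}\label{sec:low}

In this section we show that the exponent $d-1$ in Theorems~\ref{thm:up1}
and~\ref{thm:up2} cannot be improved, for any norm and any ordering cone with
nonempty interior. Part (i) below completes the proof of \eqref{eq:main}.

\begin{thm}\label{thm:low}
Let $2\le d:=\dim X<\infty$.
\begin{itemize}
\item[\emph{(i)}] If $0<\varepsilon<1$, then
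$Q(\varepsilon)\ge\dfrac1{2d}\Big(\dfrac1\varepsilon\Big)^{d-1}-1$.
\item[\emph{(ii)}] If $0<\sigma<1/2$ and $0<\delta<1/8$, then
$Q(\sigma,\delta)\ge\dfrac1{4d}\Big(\dfrac1{2\sigma}\Big)^{d-1}-1$.
\end{itemize}
Both bounds hold already for problems with $\Omega=B_X$ and $g\equiv-1$.
\end{thm}

\begin{proof}
(i) Consider a method with $q$ queries, where
\begin{equation}\label{eq:q1}
2d(q+1)\varepsilon^{d-1}<1.
\end{equation}
Choose $r<1<\lambda$ with $\lambda\varepsilon<r(2d(q+1))^{-1/(d-1)}$. For every
$p\in B_X$, fix a smooth vector $a_p\in I_p$ of norm $\lambda$. Run the method,
answering each query $p$ with the germ of $H_{p,a_p}e$ at $p$. Let $p_1$ be the
output and let $p_2,\dots,p_m$ be the other distinct points that were queried,
so that $m\le q+1$.

Apply Theorem~\ref{thm:int} with $\omega_j=1/m$ and $T=\varepsilon$. The
resulting admissible problem is consistent with all the answers, so the method
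outputs $p_1$ on it. For a minimizer $x$ of $h$ on $B_X$ we have
\[
f(x)-f(p_1)+\varepsilon e=(h(x)+\varepsilon)e\in-\Int K.
\]
Hence $p_1$ is not weakly robust $\varepsilon e$-efficient.

(ii) Now suppose that
\begin{equation}\label{eq:q2}
4d(q+1)(2\sigma)^{d-1}<1.
\end{equation}
Choose $8\delta<r<1<\lambda$ and $T>2\sigma$ with
$\lambda T<r(4d(q+1))^{-1/(d-1)}$, and answer the queries as in (i). Put
$\omega_j:=1/(2(q+1))$ for $j\ge2$, and let $\omega_1\ge1/2$ be the remaining
weight. By Theorem~\ref{thm:int}(iii), the distance from the output to every
weakly robust $\sigma e$-quasi-efficient solution is at least
$r(4d)^{-1/(d-1)}\ge r/8>\delta$.
\end{proof}

The bound in (i) has no constant factor raised to the power $d$. This gives an
exact threshold in infinite dimensions.

\begin{cor}\label{cor:inf}
Let $X$ be an infinite-dimensional Asplund space, and consider the admissible
problems with $\Omega=B_X$ and $g\equiv-1$.
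\begin{itemize}
\item[\emph{(i)}] For $\varepsilon\ge1$, the origin is always weakly robust
$\varepsilon e$-efficient. For $0<\varepsilon<1$, no deterministic method with a
fixed finite number of queries finds such a solution of all these problems. In
particular, $Q(\varepsilon)=\infty$.
\item[\emph{(ii)}] $Q(\sigma,\delta)=\infty$ for $0<\sigma<1/2$ and
$0<\delta<1/8$.
\end{itemize}
\end{cor}

\begin{proof}
If $\varepsilon\ge1$, then (A2) gives $f(x)-f(0)+\varepsilon e\in K$ for all
$x\in B_X$, and $K$ does not meet $-\Int K$. For the other assertions, fix $q$
and choose $d\ge q+2$ so large that \eqref{eq:q1}, respectively \eqref{eq:q2},
holds. Repeat the proof of Theorem~\ref{thm:low}, applying
Theorem~\ref{thm:int} to any $d$-dimensional subspace that contains
$p_1,\dots,p_m$.
\end{proof}

\begin{rem}
The hard objectives satisfy \eqref{eq:gc}, which is the stronger generalized
convexity of \cite{CK}. Hence the lower bounds hold for that class too. Each
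hard function $h$ is the minimum of finitely many convex functions, one for each
affine piece in \eqref{eq:h}, and every answer that the method receives is the
germ of a convex function multiplied by $e$.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:up2} uses pseudo convexity only in its last line.
For any $1$-Lipschitz function $h$, it locates within distance $\delta$ a point
$z$ with $0\in\partial h(z)+\sigma B_{X^*}+N(z;B_X)$. By Lemma~\ref{lem:glob}
and Theorem~\ref{thm:low}(ii), this task has deterministic complexity of the
exact order $\sigma^{-(d-1)}$, for fixed $d\ge2$ and $0<\delta<1/8$. In
comparison, \cite[Theorem 1]{KS} gives a bound $\exp(cd)$ at a fixed accuracy,
for the Euclidean norm and without a generalized convexity requirement. That
theorem covers randomized methods and the Clarke subdifferential, which ours do
not.
\end{rem}

\begin{rem}
We have not determined the complexity of randomized methods on admissible
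problems, the optimal dependence of $Q(\sigma,\delta)$ on $\delta$, or the
complexity for the smaller class of $\vartheta$-type II pseudo convex pairs of
\cite{SO}.
\end{rem}

\end{document}
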